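\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\dd}{\mathbf d}
\newcommand{\cO}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\nn}[1]{\left\|#1\right\|_*}

\title[Sharp rates for singular perturbations in the Wasserstein space]{Sharp rates for singularly perturbed Hamilton-Jacobi equations in the Wasserstein space without fast common noise}
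\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the singular perturbation theorem of Zitridis for slow-fast mean field control on the torus, in the case where the common noise does not act on the fast variable. The noise matrices are constant, the idiosyncratic noise is nondegenerate, the data are Lipschitz in the measure, and the Hamiltonian is $C^{2,\beta}$ in its other arguments. Without common noise we prove the optimal rate $O(\e)$. For every nonzero common noise in the slow variable we prove that the optimal rate is $\e^{(3+2\beta)/(4+2\beta)}$, and we construct a single control problem whose error has this order for all small $\e$. The upper bounds need no regularity of the limit. They combine the nonlinear adjoint method with entropy estimates from nonlinear filtering.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
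Fix $T>0$, $d\geq1$, $\e\in(0,1]$, a compact set $A\subset\R^{2d}$, constant $d\times d$ matrices $\sigma_0,\sigma_1,\sigma_2$ and independent $d$-dimensional Brownian motions $B^0,B^1,B^2$. A slow state and a fast state, both in $\T^d=\R^d/\mathbb Z^d$, evolve according to
\begin{equation}\label{sde}
\begin{cases}
dX_t=c(X_t,Y_t,\alpha_t,\mu_t)dt+\sqrt2\sigma_1dB^1_t+\sqrt2\sigma_0dB^0_t,\\
dY_t=\e^{-1}f(X_t,Y_t,\alpha_t,\mu_t)dt+\sqrt{2/\e}\,\sigma_2dB^2_t,
\end{cases}
\end{equation}
where $\mu_t$ is the law of $X_t$ given the common noise $B^0$. The $A$-valued control $\alpha$ is chosen to minimize $\E[\int_{t_0}^TL(X_t,Y_t,\alpha_t,\mu_t)dt+\mathcal G(\mu_T)]$. Put $a_k=\sigma_k\sigma_k^\top$ and
\begin{equation}\label{ham}
H(x,y,p,q,\mu)=\sup_{\alpha\in A}\{-p\cdot c(x,y,\alpha,\mu)-q\cdot f(x,y,\alpha,\mu)-L(x,y,\alpha,\mu)\}.
\end{equation}
With $\pi^1_*m$ the $x$-marginal of $m$, the Bellman equation on $[0,T]\times\mathcal P(\T^{2d})$ reads
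\begin{equation}\label{HJe}
\begin{cases}
-\partial_tU^\e+\int H\big(x,y,D_x\frac{\delta U^\e}{\delta m},\frac1\e D_y\frac{\delta U^\e}{\delta m},\pi^1_*m\big)dm-\frac1\e\int\tr\big(a_2D^2_{yy}\frac{\delta U^\e}{\delta m}\big)dm\\[1mm]
\qquad-\int\tr\big((a_1+a_0)D^2_{xx}\frac{\delta U^\e}{\delta m}\big)dm-\iint\tr\big(a_0D^2_{xx'}\frac{\delta^2U^\e}{\delta m^2}\big)dm\,dm=0,\\[1mm]
U^\e(T,m)=\mathcal G(\pi^1_*m).
\end{cases}
\end{equation}

Zitridis \cite{Z} proved that $U^\e(t,m)\to U(t,\pi^1_*m)$ uniformly as $\e\to0$. The limit solves the equation on $[0,T]\times\mathcal P(\T^d)$ obtained from \eqref{HJe} by deleting the $a_2$ term and replacing $H$ by $\overline H(x,D_\mu U,\mu)$. Here $\overline H$ is defined by the cell problem
\begin{equation}\label{cell}
-\tr(a_2D^2v)+H(x,y,p,Dv,\mu)=\overline H(x,p,\mu),\qquad y\in\T^d.
\end{equation}
In the notation of \cite{Z}, our setting is $\sigma_{0,1}=\sigma_0$ and $\sigma_{0,2}=0$. The proof in \cite{Z} extends the finite dimensional theory of \cite{AB}. It is guided by the ansatz $U^\e=U+\e V$, but gives no rate. We ask whether the error really has the order $\e$ that this ansatz predicts.

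Several related problems have known rates. For uncontrolled McKean-Vlasov systems we refer to \cite{BS,Z23}, which use smooth functionals of the measure and classical solutions of the limit equation. For periodic homogenization of first order convex equations in the Wasserstein space, Ding, Ekren, Han and Zitridis \cite{DEHZ} obtain $O(\sqrt\e)$ in general. They obtain $O(\e)$ when the Hamiltonian depends on neither the slow variable nor the measure. In finite dimensions, Ghilli and Marchi \cite{GM} treat a linear fast operator and reach $\e|\log\e|$ for separated sources which are $C^2$ in the slow variable. R\"ockner, Sun and Xie \cite{RSX} obtain the weak order $\min\{\alpha/2,1\}$ for uncontrolled equations with $C^\alpha$ dependence on the slow variable. In \eqref{HJe} the fast variable is controlled, the data are only Lipschitz in the slow variable $\mu$, and $U$ need not be differentiable. We know of no earlier estimate for \eqref{HJe} with an exponent above $1/2$ in this generality.

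\subsection{Main results}
We write
\[
\Err(\e)=\sup_{t,m}|U^\e(t,m)-U(t,\pi^1_*m)|.
\]
For real $s>2$, we say that $H$ is \emph{of class $\mathcal C^s$} if $H(\cdot,\mu)$ is bounded in the H\"older space $C^s$ on each set $\{|p|+|q|\leq R\}$, uniformly in $\mu$. The hypotheses \textbf{(A)} of \cite{Z}, recalled in Section \ref{sec:ass}, ask for class $\mathcal C^{2+\beta}$ with some $\beta\in(0,1)$. Our first result shows that under \textbf{(A)} the ansatz can fail for any nonzero common noise.

\begin{theorem}\label{lower}
Let $d\geq1$ and $T>0$, let $\sigma_1,\sigma_2$ be invertible, and let $\sigma_0\neq0$.
\begin{enumerate}
\item[(i)] For every $s>2$ there are data satisfying \textbf{(A)}, with $c=0$, $\mathcal G=0$ and $H$ of class $\mathcal C^s$, and a constant $c_0>0$, such that
\[
\Err(\e)\geq c_0\,\e^{1-\frac1{2s}}\qquad\text{for all sufficiently small }\e.
\]
\item[(ii)] There are also data satisfying \textbf{(A)}, with $H$ of class $\mathcal C^s$ for every $s$, for which $\Err(\e)\geq c_0\,\e\exp(c_0\sqrt{|\log\e|})$ for all sufficiently small $\e$.
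\end{enumerate}
\end{theorem}

The second result gives the matching upper bound. It involves two conditions from Section \ref{sec:ass}. Condition (H$_\gamma$) says that $D_qH$ is $\gamma$-H\"older in $\mu$. Condition (T) says that $H$ is $C^2$ jointly in $(x,y,p,q)$ and in the translations of $\mu$ along the range of $\sigma_0$.

\begin{theorem}\label{upper}
Assume \textbf{(A)}. The following bounds hold for $\e\in(0,1]$, with $C$ independent of $\e$.
\begin{enumerate}
\item[(i)] Under \textup{(H$_\gamma$)} with $\frac12<\gamma<1$, we have $\Err(\e)\leq C\e^{(1+\gamma)/2}$. In particular, $\Err(\e)\leq C\e^{1-\frac1{2s}}$ if $H$ is of class $\mathcal C^s$. Under \textup{(H$_1$)}, we have $\Err(\e)\leq C\e(1+|\log\e|)$.
\item[(ii)] If $\sigma_0=0$, or more generally if \textup{(T)} holds, then $\Err(\e)\leq C\e$.
\end{enumerate}
\end{theorem}

Together they determine how far the theorem of \cite{Z} can be improved for \eqref{HJe}.

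\begin{corollary}\label{cor}
Fix $d$, $T$, $\beta\in(0,1)$, invertible $\sigma_1,\sigma_2$ and any $\sigma_0$. Set
\[
\theta_*=1\quad\text{if }\sigma_0=0,\qquad\qquad\theta_*=\frac{3+2\beta}{4+2\beta}\quad\text{if }\sigma_0\neq0.
\]
All data satisfying \textbf{(A)} with this $\beta$ have $\Err(\e)\leq C\e^{\theta_*}$. Some such data have $\Err(\e)\geq c_0\e^{\theta_*}$ for all sufficiently small $\e$.
\end{corollary}

\begin{remark}
Without controls $D_qH=-f$, so (H$_1$) holds. When there is no fast common noise, the averaging principle of \cite[Corollary 1.3]{Z} for Lipschitz $\mathcal G$ therefore has the rate $\e(1+|\log\e|)$. It has the rate $\e$ if also $\sigma_0=0$.
\end{remark}

The example in Theorem \ref{lower} uses the degeneracy of the equation in the measure variable. The conditional heat flow has a first integral. We place an oscillation of a different frequency near each of a sequence of its level sets, and so obtain one problem in which every scale is active during the whole time interval.

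For Theorem \ref{upper} we do not perturb $U$. We differentiate the $N$-particle approximation of \eqref{HJe} with respect to $\e$, as in the nonlinear adjoint method of Evans \cite{E}. This method was applied to other singular perturbations in \cite{CM} and to particle estimates in \cite{DJS}. The resulting terms have size $1/\e$, and the difficulty is to find their cancellation uniformly in $N$. We treat one fast particle as a hidden signal and all the other coordinates as observations. An energy estimate bounds the information carried by the observations. The entropy identity of nonlinear filtering, in the spirit of \cite{MZ}, then keeps the hidden particle close to equilibrium. Each of the two estimates needs the other, and we close them together.

\subsection{Extensions and Outlook}
Theorem \ref{upper} does not extend to a common noise in the fast equation, because of the classical normal fluctuations in averaging \cite{K}. To see this, take $d=1$, $\sigma_0=0$, $L=0$, and replace $\sigma_2B^2$ in \eqref{sde} by $W=(B^2+B^0)/\sqrt2$. Let $\chi=\sin2\pi y$, $f=-2\pi\chi$ and $c=\chi''+f\chi'$. Start from $X_0=0$, with $Y_0$ distributed according to the invariant density, which is proportional to $e^{\cos2\pi y}$. It\^o's formula gives
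\[
\xi:=\int_0^Tc(Y_t)dt=-\sqrt{2\e}\int_0^T\chi'(Y_t)dW_t+O(\e).
\]
Since $\E\chi'(Y_t)>0$, for small $\e$ we have $|\E[\xi B^0_T]|\geq c_0\sqrt\e$, while $\|\xi\|_{L^4}\leq C\sqrt\e$. By H\"older's inequality, $\E[\xi|B^0]$ has $L^1$ norm of order $\sqrt\e$. For $\mathcal G(\mu)=|\int\sin2\pi x\,d\mu|$ the cost is $e^{-4\pi^2a_1T}\E|\E[\sin2\pi\xi|B^0]|$, which tends to zero at exactly the order $\sqrt\e$.

Convexity of $H$ enters the proof of Theorem \ref{upper} only through the results quoted from \cite{Z}. We leave two questions open:
\begin{itemize}
\item whether the logarithm under (H$_1$) can be removed when (T) fails;
\item whether the same exponents hold for state dependent $\sigma_1$ and $\sigma_2$.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:ass} fixes notation and hypotheses. Section \ref{sec:visc} recalls the notion of solution and sets up the particle approximation. Section \ref{sec:proof} contains a formal calculation, the example and the upper bounds. Two lemmas are proved in the appendix.

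\section{Notation and Assumptions}\label{sec:ass}

\noindent\textbf{Notation.}
Spaces of probability measures carry the $1$-Wasserstein distance $\dd_1$, and $\mu^z=(\mathrm{Id}+z)_*\mu$. The linear derivative in the measure is $\frac{\delta}{\delta m}$, and its spatial gradient is $D_m$. For $\bx,\by\in(\T^d)^N$ we put $\mu_{\bx}=\frac1N\sum_j\delta_{x_j}$ and $m_{\bx,\by}=\frac1N\sum_j\delta_{(x_j,y_j)}$. We write $\langle u,v\rangle=\int_{\T^d}uv\,dy$. For a process $F$,
\[
\nn F^2=\E\int_0^T|F_t|^2dt,
\]
where $|F_t|$ is the supremum norm if $F_t$ is a function of $y$. The positive constants $C,c_0$ may change from line to line. Like the constants implicit in $O(\cdot)$, they never depend on $\e$ or $N$.

\medskip
\noindent\textbf{Assumptions.}
We denote by \textbf{(A)} the hypotheses of \cite{Z}, regrouped as follows.
\begin{enumerate}
\item[(A1)] $H$ is given by \eqref{ham}. The functions $c,f,L$ are continuous, and Lipschitz in $(x,y,\mu)$ uniformly in $\alpha$.
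\item[(A2)] $H$ is of class $\mathcal C^{2+\beta}$ for some $\beta\in(0,1)$, and $|D_xH|\leq C(1+|p|)$.
\item[(A3)] $\mathcal G$ is $\dd_1$-Lipschitz, and $\sigma_1,\sigma_2$ are invertible.
\end{enumerate}
The next two conditions are assumed only where stated. Both are required on each set $\{|p|+|q|\leq R\}$.
\begin{enumerate}
\item[(H$_\gamma$)] $|D_qH(x,y,p,q,\mu)-D_qH(x,y,p,q,\mu')|\leq C_R\,\dd_1(\mu,\mu')^\gamma$.
\item[(T)] The map $(x,y,p,q,z)\mapsto H(x,y,p,q,\mu^{\sigma_0z})$, $z\in\R^d$, is bounded in $C^2$ uniformly in $\mu$.
\end{enumerate}

\begin{remark}\label{interp}
Suppose that (A1) holds and $H$ is of class $\mathcal C^s$. On bounded sets, $H(\cdot,\mu)-H(\cdot,\mu')$ is $O(\dd_1(\mu,\mu'))$ in $C^0$ and $O(1)$ in $C^s$. Interpolation gives (H$_\gamma$) with $\gamma=1-1/s$. In particular \textbf{(A)} implies (H$_{1/2}$). If $\sigma_0=0$, it also implies (T).
\end{remark}

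\section{On viscosity solutions}\label{sec:visc}

We use the definition of \cite{DJS,Z}. Given a continuous $U^\e$, let $\widetilde U(t,z,m)=U^\e(t,m^z)$ for $z=(z_1,z_2)\in\T^{2d}$. In the equation for $\widetilde U$ the data are translated by $z$, and the two terms containing $a_0$ become $-\tr(a_0D^2_{z_1z_1}\widetilde U)$. One calls $U^\e$ a viscosity solution of \eqref{HJe} if $\widetilde U$ solves this equation in the Crandall-Lions sense. The test functions $\varphi$ are those with continuous $\partial_t\varphi$, $D_z\varphi$, $D^2_{zz}\varphi$, $D_m\varphi$, $D_{(x,y)}D_m\varphi$ and $D^2_{mm}\varphi$. We rely on the following statement, taken from \cite[Theorems 1.1 and 3.6]{Z}. Its first assertion goes back to \cite{DJS}.

\begin{theorem}\label{quoted}
Under \textbf{(A)}, equation \eqref{HJe} has a unique viscosity solution. Problem \eqref{cell} has a classical solution for exactly one constant $\overline H(x,p,\mu)$, and this solution is unique up to constants. Finally, $\Err(\e)\to0$ as $\e\to0$.
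\end{theorem}

Our computations are done on smooth particle approximations. Let $H_j(\bx,y,p,q)$ and $G_N(\bx)$ be the mollifications of $H(x_j,y,p,q,\mu_{\bx})$ and $\mathcal G(\mu_{\bx})$, with the same kernel of width $1/N$ in each of $x_1,\dots,x_N,y,p,q$. By \textbf{(A)},
\begin{equation}\label{global}
\begin{gathered}
|H_j|\leq C(1+|p|+|q|),\qquad|D_{(p,q)}H_j|+N|D_{x_i}G_N|\leq C,\\
|D_{x_i}H_j|\leq C(1+|p|+|q|)(\mathbf 1_{i=j}+N^{-1}).
\end{gathered}
\end{equation}
For bounded $(p,q)$, with $H$ evaluated at $(x_j,y,p,q,\mu_{\bx})$, Remark \ref{interp} also gives
\begin{equation}\label{local}
N|H_j-H|+\sqrt N|D_qH_j-D_qH|+|D^2_{(p,q)}H_j|\leq C.
\end{equation}
Let $V=V^{\e,N}(t,\bx,\by)$ solve
\begin{equation}\label{HJN}
\partial_tV+\mathscr DV=\frac1N\sum_jH_j(\bx,y_j,p_j,q_j),\qquad V(T,\cdot)=G_N,
\end{equation}
where $p_j=ND_{x_j}V$, $q_j=\frac N\e D_{y_j}V$ and
\[
\mathscr D=\sum_j\tr(a_1D^2_{x_jx_j})+\sum_{i,j}\tr(a_0D^2_{x_ix_j})+\frac1\e\sum_j\tr(a_2D^2_{y_jy_j}).
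\]
This equation is uniformly parabolic, with a smooth nonlinearity which is globally Lipschitz in the gradient. Hence $V$ exists and is smooth in $(\e,t,\bx,\by)$. The linearized operator is $\partial_t+\mathscr L$, where
\[
\mathscr L=\mathscr D-\sum_jD_pH_j\cdot D_{x_j}-\frac1\e\sum_jD_qH_j\cdot D_{y_j}.
\]
The following estimate, of Ishii-Lions type \cite{IL}, is proved in the appendix.

\begin{lemma}\label{IL}
Let $w(t,\zeta,y)$ be smooth and periodic in $(\zeta,y)$, with $w(T,\cdot)$ independent of $y$. Suppose that, for a matrix $a\geq0$, a function $F$ and constants $K,K'>0$,
\[
\big|\partial_tw+\tr(aD^2_{\zeta\zeta}w)-F(\zeta,D_\zeta w)+\e^{-1}\tr(a_2D^2_{yy}w)\big|\leq\e^{-1}(K|D_yw|+K')
\]
for $t\in[t_0,T]$. Then $|D_yw|\leq CK'$ there, where $C$ depends only on $K$, $\sigma_2$ and $d$.
\end{lemma}

\begin{proposition}\label{particles}
Under \textbf{(A)}, $|p_j|+|q_j|\leq C$ for all $j$. Moreover, for fixed $\e$,
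\[
\lim_{N\to\infty}\ \sup_{t,\bx,\by}|V^{\e,N}(t,\bx,\by)-U^\e(t,m_{\bx,\by})|=0.
\]
\end{proposition}

\begin{proof}
Let $\Pi(t)$ be the supremum of all the $|p_j|$ over the times in $[t,T]$. Apply Lemma \ref{IL} to $w=NV/\e$, with $y=y_i$ and $F=\e^{-1}\sum_{j\neq i}H_j$. It gives $|q_i(t,\cdot)|\leq C(1+\Pi(t))$. Differentiating \eqref{HJN}, we find
\begin{equation}\label{peq}
(\partial_t+\mathscr L)p_i=\sum_jD_{x_i}H_j.
\end{equation}
The maximum principle and \eqref{global} give $\Pi(t)\leq C+C\int_t^T(1+\Pi)$. Gronwall's lemma proves the first claim.

The convergence is \cite[Theorem 2.8]{DJS} for scalar noise matrices, and we recall why the argument applies here. The function $V$ is symmetric in the particles. By the first claim it is a uniformly $\dd_1$-Lipschitz function of $m_{\bx,\by}$. The right side of \eqref{HJN} is bounded, so $V$ is also uniformly $\frac12$-H\"older in time. Thus every subsequence has a further subsequence converging uniformly to a continuous $W(t,m)$ with the right terminal value.

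The function $V(t,(x_j+z_1)_j,(y_j+z_2)_j)$ solves \eqref{HJN} with translated data, and with $\tr(a_0D^2_{z_1z_1})$ in place of the double sum. A strict extremum of $\widetilde W-\varphi$ is a limit of extrema of this function minus $\varphi(t,z,m_{\bx,\by})$. Multiplied by $N$, the first two derivatives of $\varphi(t,z,m_{\bx,\by})$ in $(x_j,y_j)$ are $D_m\varphi$ and $D_{(x,y)}D_m\varphi+O(1/N)$. Passing to the limit in the optimality conditions shows that $W$ is a viscosity solution. By uniqueness, $W=U^\e$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Formal calculation}
This subsection is only motivation. For $S=(x,p,\mu)$, let $v[S]$ be the solution of \eqref{cell}, and let $\varpi[S]$ be the invariant density of the corresponding optimal fast motion. Follow one particle along an optimal trajectory, and let $S_t$ consist of its slow position, its slow momentum and $\mu_t$. Suppose that its fast variable stays in equilibrium. Differentiation of \eqref{HJN} in $\e$ then leads to
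\[
\partial_\e V\approx\E\int_0^T\big\langle d\,v[S_t],\varpi[S_t]\big\rangle,
\]
where both paths are averaged over the relaxation time $\e$.

If $\sigma_0=0$, then $\mu_t$ has finite length. The other components of $S_t$ are semimartingales, so the integral stays bounded. If $\sigma_0\neq0$, then $\mu_t$ moves by $\sqrt\e$ in time $\e$. During this time $v$ changes by $\e^{1/2}$, and $\varpi$, which depends on $D_qH$, changes by $\e^{\gamma/2}$. If these changes are correlated, the $1/\e$ time steps contribute $\e^{(\gamma-1)/2}$. Integration in $\e$ gives the error $\e^{(1+\gamma)/2}$.

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Relabel the slow coordinates so that $(a_0)_{11}>0$, and put $\lambda_i=4\pi^2(a_i)_{11}>0$ for $i=0,1,2$. We write $\mathsf x,\mathsf y,\mathsf q$ for the first coordinates of $x,y,q$. For $k\geq4$, let $\ell_k=2^{-k/s}$ in case (i) and $\ell_k=2^{-\sqrt k}$ in case (ii). In both cases $2^{-k}\leq\ell_k^2\leq1$ and $\ell_k\to0$. Constants in this proof do not depend on $k$.

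\medskip\noindent\textit{Step 1.} (a first integral)\\
Let $M_n(\mu)=\int e^{2\pi in\mathsf x}\mu(dx)$. If $c=0$, the conditional law in \eqref{sde} satisfies
\begin{equation}\label{modes}
M_n(\mu_t)=M_n(\mu_0)e^{-\lambda_1n^2t+in\Theta_t},\qquad\Theta_t=2\sqrt2\,\pi(\sigma_0B^0_t)_1.
\end{equation}
The process $\Theta$ has generator $\lambda_0\partial^2_\theta$, and $|M_2|/|M_1|^4$ is constant along the flow.

Let $b=\frac14e^{-\lambda_1T}$. Choose a Lipschitz $\chi_0:\R\to[0,1]$ equal to $0$ below $b/2$ and to $1$ above $b$. Let $\chi(u)=(1-4|u-1|)_+$, and define
\[
g_k(\mu)=2^{-k}\chi_0(|M_1|)\,\chi\big(2^k|M_2|/|M_1|^4\big)\cos(2^k\arg M_1),
\]
with $g_k=0$ when $M_1=0$. These functions are Lipschitz in $(M_1,M_2)$, hence in $\mu$, uniformly in $k$. At each $\mu$, at most one of them is nonzero.

Let $\mu^k$ have the density $1+\frac12\cos2\pi\mathsf x+2^{-7-k}\cos4\pi\mathsf x$, so that $M_1=\frac14$ and $|M_2|/|M_1|^4=2^{-k}$. If $\mu_0=\mu^k$, then \eqref{modes} gives, for all $t\in[0,T]$,
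\begin{equation}\label{orbit}
g_k(\mu_t)=2^{-k}\cos(2^k\Theta_t),\qquad g_l(\mu_t)=0\quad(l\neq k).
\end{equation}

\medskip\noindent\textit{Step 2.} (the data)\\
Choose $\phi\in C_c^\infty(-2,2)$ with $\phi(u)=u$ on $[-1,1]$. For a small $\eta>0$, set
\[
H=\sqrt{1+\mathsf q^2}-1+\eta\sum_{k\geq4}g_k(\mu)\big[\cos2\pi\mathsf y+\phi(\mathsf q/\ell_k)\sin2\pi\mathsf y\big].
\]
At most two terms contribute to a difference of two values of $H$. Therefore $H$ is Lipschitz in $(y,\mu)$, uniformly in $q$. The $C^s$ norm of the $k$-th term is at most $C_s2^{-k}\ell_k^{-s}$, so $H$ has the smoothness claimed in each case. The second $\mathsf q$-derivative of the perturbation vanishes for $|\mathsf q|\geq2$, and is at most $\eta\|\phi''\|_\infty$ in absolute value. We fix $\eta$ so small that $H$ is convex in $\mathsf q$.

Take $A=[-1,1]\times\{0\}\subset\R^{2d}$, $c=0$, $f=(\alpha_1,0,\dots,0)$, $\mathcal G=0$ and $L=\sup_{\mathsf q}\{-\alpha_1\mathsf q-H\}$. Since $H-|\mathsf q|$ is bounded, this supremum is finite exactly when $|\alpha_1|\leq1$. It is convex and lower semicontinuous on this interval, hence continuous. It is also uniformly Lipschitz in $(y,\mu)$. Convex duality gives \eqref{ham}, and so \textbf{(A)} holds.

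\medskip\noindent\textit{Step 3.} (reduction to two space variables)\\
Fix $k$ and write $\delta=2^{-k}$, $\ell=\ell_k$. Let $u(t,\theta,\mathsf y)$ be the smooth periodic solution, with $u(T,\cdot)=0$, of
\begin{equation}\label{ueq}
\partial_tu+\lambda_0\partial^2_\theta u+\frac{\lambda_2}{4\pi^2\e}\partial^2_{\mathsf y}u=\sqrt{1+\mathsf q^2}-1+\eta\delta\cos(\theta/\delta)\big[\cos2\pi\mathsf y+\phi(\mathsf q/\ell)\sin2\pi\mathsf y\big],
\end{equation}
where $\mathsf q=\partial_{\mathsf y}u/\e$. We claim that, with $m^k=\mu^k\otimes dy$,
\begin{equation}\label{reduce}
U^\e(0,m^k)=\int_\T u(0,0,\mathsf y)\,d\mathsf y.
\end{equation}
Choose $(\bx,\by)$ with $m_{\bx,\by}\to m^k$ as $N\to\infty$. By \eqref{local} and comparison, $V^{\e,N}$ is within $C/N$ of the value of the $N$-particle control problem. In that problem the slow particles are not controlled. By the law of large numbers, the expected $\dd_1$-distance between their empirical measure and the measure $\mu_t$ of \eqref{orbit} tends to zero. Replacing the former by $\mu_t$ in $L$ thus changes the cost by $o(1)$, uniformly in the control. The modified problem has state $(\Theta,\bm Y)$, and its Bellman equation has the classical solution $\frac1N\sum_ju(t,\theta,\mathsf y_j)$. Proposition \ref{particles} now gives \eqref{reduce}.

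\medskip\noindent\textit{Step 4.} (an expansion which is uniform in $\e$)\\
The right side of \eqref{ueq} is bounded by $|\mathsf q|+C\delta$. Lemma \ref{IL}, applied to $u/\e$, gives $|\mathsf q|\leq C\delta$. For large $k$ we therefore have $\phi(\mathsf q/\ell)=\mathsf q/\ell$, and $\sqrt{1+\mathsf q^2}-1=O(\delta^2)$. Let
\[
\psi(t,\theta)=\int_\T\mathsf q\sin2\pi\mathsf y\,d\mathsf y=-\frac{2\pi}\e\int_\T u\cos2\pi\mathsf y\,d\mathsf y.
\]
Testing \eqref{ueq} against $2\pi\cos2\pi\mathsf y$, we obtain
\[
-\e(\partial_t+\lambda_0\partial^2_\theta)\psi+\lambda_2\psi=\pi\eta\delta\cos(\theta/\delta)+O(\delta^2/\ell),\qquad\psi(T,\cdot)=0.
\]
Put $\lambda=\lambda_2+\lambda_0\e/\delta^2$. The maximum principle yields
\[
\psi=\frac{\pi\eta\delta}\lambda\big(1-e^{-\lambda(T-t)/\e}\big)\cos(\theta/\delta)+O(\delta^2/\ell).
\]
Next integrate \eqref{ueq} in $\mathsf y$ and apply It\^o's formula along $\Theta$. By \eqref{reduce},
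\[
U^\e(0,m^k)=-\frac{\eta\delta}\ell\,\E\int_0^T\cos(\Theta_t/\delta)\psi(t,\Theta_t)dt+O(\delta^2).
\]
We have $\E\cos^2(\Theta_t/\delta)=\frac12(1+e^{-4\lambda_0t/\delta^2})$, $\e/\lambda\leq\delta^2/\lambda_0$ and $\delta\leq\ell^2$. Hence, for all large $k$ and all $\e\in(0,1]$,
\begin{equation}\label{expansion}
\Big|U^\e(0,m^k)+\frac{\pi\eta^2T}{2(\lambda_2+\lambda_0\e/\delta^2)}\,\frac{\delta^2}\ell\Big|\leq C\delta^2.
\end{equation}
Letting $\e\to0$ with $k$ fixed shows that $U(0,\mu^k)$ satisfies \eqref{expansion} with $\e=0$. Finally, given a small $\e$, choose $k$ with $\delta^2\leq\e<4\delta^2$. Since $\ell_k\to0$,
\[
U^\e(0,m^k)-U(0,\mu^k)\geq\frac{\pi\eta^2T}2\Big(\frac1{\lambda_2}-\frac1{\lambda_2+\lambda_0}\Big)\frac{\delta^2}{\ell_k}-C\delta^2\geq\frac{c_0\e}{\ell_k}.
\]
The two choices of $\ell_k$ give (i) and (ii).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
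We begin with the cell problem. Let $S=(x,p,\mu)$, with $|p|$ at most the bound of Proposition \ref{particles}. Write $H(S;y,q)=H(x,y,p,q,\mu)$ and $\dd(S,S')=|x-x'|+|p-p'|+\dd_1(\mu,\mu')$. Let $v[S]$ be the solution of \eqref{cell} with mean zero, and put $h[S](y)=D_qH(S;y,Dv[S](y))$. Let $\varpi[S]$ be the probability density solving $\dv(a_2D\varpi+h[S]\varpi)=0$.

\begin{proposition}\label{cellprop}
Assume \textbf{(A)}. Then $\|v[S]\|_{C^2}+\|\varpi[S]\|_{C^1}+\|1/\varpi[S]\|_\infty\leq C$, and
\begin{equation}\label{celllip}
\|v[S]-v[S']\|_{C^1}\leq C\dd(S,S'),\qquad\|\varpi[S]-\varpi[S']\|_\infty\leq C\|h[S]-h[S']\|_\infty.
\end{equation}
Under \textup{(H$_\gamma$)}, $\|h[S]-h[S']\|_\infty\leq C\dd(S,S')^\gamma$.

Under \textup{(T)}, let $\xi=(x,p,z)$ and $S=(x,p,\tilde\mu^{\sigma_0z})$, and define $S'$ from $(\xi',\tilde\mu')$ in the same way. There is a bounded function $\dot v[\xi,\tilde\mu](y)$ such that
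\begin{align}
\|h[S']-h[S]\|_\infty^2&\leq C\big(|\xi'-\xi|^2+\dd_1(\tilde\mu,\tilde\mu')\big),\label{hT}\\
\|v[S']-v[S]-\dot v[\xi,\tilde\mu]\cdot(\xi'-\xi)\|_\infty&\leq C\big(|\xi'-\xi|^2+\dd_1(\tilde\mu,\tilde\mu')\big).\label{vT}
\end{align}
\end{proposition}

\begin{proof}
We use two standard facts on the torus, for $|b|\leq K$ and $d<n<\infty$. They follow from the Fredholm alternative, the strong maximum principle and the $L^n$ estimates \cite{GT}. The constants depend on $b$ only through $K$.
\begin{enumerate}
\item[(a)] The equation $-\tr(a_2D^2u)+b\cdot Du=g+\text{const}$ has a unique solution with mean zero, and $\|u\|_{W^{2,n}}\leq C\|g\|_\infty$.
\item[(b)] The equation $\dv(a_2Du+bu)=\dv F$ has a unique solution with a given mean, and $\|u\|_{W^{1,n}}\leq C(|\int u|+\|F\|_\infty)$.
\end{enumerate}
Since $D_qH$ is bounded, $v[S]$ solves an equation of type (a) with $g=-H(S;\cdot,0)$. Schauder estimates then bound it in $C^2$, so $h[S]$ is uniformly Lipschitz in $y$. The bounds on $\varpi[S]$ follow from (b), Schauder estimates and Harnack's inequality.

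The difference $v[S']-v[S]$ solves an equation of type (a) with $g=O(\dd(S,S'))$. The difference $\varpi[S']-\varpi[S]$ solves one of type (b) with $F=(h[S]-h[S'])\varpi[S']$. This proves \eqref{celllip}. Both estimates on $h$ follow from its definition, where for \eqref{hT} we use (T) and (H$_{1/2}$).

By \eqref{celllip}, it suffices to prove \eqref{vT} for $\tilde\mu'=\tilde\mu$. Taylor's formula shows that $u=v[S']-v[S]$ satisfies
\[
-\tr(a_2D^2u)+h[S]\cdot Du=-D_\xi H\cdot(\xi'-\xi)+O(|\xi'-\xi|^2)+\text{const},
\]
with $D_\xi H$ evaluated at $(S;y,Dv[S])$. Define $\dot v$ by (a) with $b=h[S]$ and $g=-D_\xi H$, and apply (a) to $u-\dot v\cdot(\xi'-\xi)$.
\end{proof}

For part (ii) we also need to know that idiosyncratic noise alone moves a large empirical measure along an almost rectifiable path. The proof is in the appendix. From now on, processes and filtrations are extended to $t<0$ by their value at time $0$.

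\begin{lemma}\label{speed}
Let $d\tilde X^j_t=b^j_tdt+\sqrt2\sigma_1dB^{1,j}_t$, $1\leq j\leq N$, with independent Brownian motions and adapted drifts bounded by $K$. Let $\tilde\mu_t$ be the empirical measure. For each $\tau_0>0$ there is $N_0$, independent of the drifts and the initial positions, such that
\[
\E\int_0^T\dd_1(\tilde\mu_t,\tilde\mu_{t-\tau})dt\leq C(\tau+\tau_0)\qquad\text{for }N\geq N_0,\ \tau\geq0.
\]
The constant $C$ does not depend on $\tau_0$.
\end{lemma}

The main estimate is the following. Put $\mathsf K(\e)=\e^{(\gamma-1)/2}$ under (H$_\gamma$) with $\gamma<1$, $\mathsf K(\e)=1+|\log\e|$ under (H$_1$), and $\mathsf K(\e)=1$ under (T).

\begin{proposition}\label{key}
Assume \textbf{(A)} and one of these conditions. For each $\e'\in(0,1)$ there is $N_0$ such that, for all $N\geq N_0$, $\e\in[\e',1]$ and $(t,\bx)$,
\[
\Big|\partial_\e\int_{(\T^d)^N}V^{\e,N}(t,\bx,\by)\,d\by\Big|\leq C\,\mathsf K(\e).
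\]
The constant $C$ does not depend on $\e'$.
\end{proposition}

\begin{proof}
Take $N\geq1/\e'$. The equation is autonomous and the constants below are uniform over horizons at most $T$, so we may start at time $0$. We use the bounds of Proposition \ref{particles} throughout. The proof has six steps.

\medskip\noindent\textit{Step 1.} (the adjoint representation)\\
Let $(\bm X,\bm Y)$ be the diffusion generated by $\mathscr L$:
\[
dX^j=-D_pH_j\,dt+\sqrt2\sigma_1dB^{1,j}+\sqrt2\sigma_0dB^0,\qquad dY^j=-\e^{-1}D_qH_j\,dt+\sqrt{2/\e}\,\sigma_2dB^{2,j}.
\]
Here $\bm X_0=\bx$, and the $Y^j_0$ are independent and uniform. Put $w=NV/\e$, so that $p_j=\e D_{x_j}w$ and $q_j=D_{y_j}w$. Differentiation of \eqref{HJN} in $\e$ gives
\[
(\partial_t+\mathscr L)\partial_\e V=\frac1{N\e}\sum_j\mathscr A_jw,\qquad\mathscr A_j=\tr(a_2D^2_{y_jy_j})-D_qH_j\cdot D_{y_j}.
\]
Since $\partial_\e V(T,\cdot)=0$,
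\[
\int\partial_\e V(0,\bx,\by)d\by=-\frac1N\sum_j\mathcal J_j,\qquad\mathcal J_j=\frac1\e\E\int_0^T\mathscr A_jw(t,\bm X_t,\bm Y_t)dt.
\]
All indices are treated in the same way, so we only prove $|\mathcal J_1|\leq C\mathsf K(\e)$.

\medskip\noindent\textit{Step 2.} (the hidden particle and its entropy)\\
Write $Y=Y^1$ and $Z=(\bm X,Y^2,\dots,Y^N)$. Let $(\cO_t)$ be the filtration generated by $(Z,B^0)$. Let $h_t(y)$ and $g_t(y)$ be the values at $(t,Z_t,y_1=y)$ of $D_qH_1$ and of
\[
-\Big(\big(2^{-1/2}\sigma_1^{-1}D_pH_j\big)_{j\geq1},\ \big((2\e)^{-1/2}\sigma_2^{-1}D_qH_j\big)_{j\geq2}\Big),
\]
respectively. Thus $g_t(Y_t)$ is the drift of the observations, once $B^0$ is subtracted and their noise is normalized. The noise of $Y$ is independent of the observation noises, and all coefficients are smooth and bounded. Therefore the law of $Y_t$ given $\cO_t$ has a smooth positive density $\rho_t$, which solves the Kushner-Stratonovich equation \cite[Chapter 6]{RL}:
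\[
d\rho=\e^{-1}\dv(a_2D\rho+h\rho)dt+\rho\,(g-\langle g,\rho\rangle)\cdot dW,\qquad\rho_0=1,
\]
where $W$ is an $(\cO_t)$-Brownian motion.

We also introduce a copy of the hidden particle which does not influence $Z$:
\[
dY'_t=-\e^{-1}h_t(Y'_t)dt+\sqrt{2/\e}\,\sigma_2dB'_t.
\]
Here $Y'_0$ is uniform, and $Y'_0$, $B'$ are independent of everything else. Given $\cO_t$, the variable $Y'_t$ is independent of $Y_t$. Its conditional density solves $\e\partial_t\nu=\dv(a_2D\nu+h\nu)$ with $\nu_0=1$. As $|h|\leq C$, Aronson's Gaussian bounds \cite{Ar}, used in the time $t/\e$, give $C^{-1}\leq\nu\leq C$.

Below, $p_j,q_j,H_j$ and the derivatives of $H_j$ are evaluated at $(t,Z_t,Y_t)$. A prime means evaluation at $(t,Z_t,Y'_t)$. Set
\[
\Gamma^0_t=\e^{-2}\sum_{j\geq1}|p_j'-p_j|^2+\e^{-1}\sum_{j\geq2}|q'_j-q_j|^2.
\]
For $j\geq2$, $H_j$ depends on $y_1$ only through $(p_j,q_j)$. Hence $|g_t(Y_t)-g_t(Y'_t)|^2\leq C(1+\Gamma^0_t)$, by \eqref{global} and \eqref{local}. By conditional independence,
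\begin{equation}\label{var}
\big\langle|g_t-\langle g_t,\rho_t\rangle|^2,\rho_t\big\rangle\leq C\,\E[1+\Gamma^0_t\mid\cO_t].
\end{equation}

For a probability density $\kappa$ with $C^{-1}\leq\kappa\leq C$, let $I(\rho|\kappa)=\int|D\log(\rho/\kappa)|^2\rho$. The variance of $\sqrt{\rho/\kappa}$ under $\kappa$ is $1-(\int\sqrt{\rho\kappa})^2\geq\frac12\int(\sqrt\rho-\sqrt\kappa)^2$. So Poincar\'e's inequality gives
\begin{equation}\label{hell}
\|\rho-\kappa\|_{L^1}^2\leq4\int(\sqrt\rho-\sqrt\kappa)^2\leq CI(\rho|\kappa).
\end{equation}
Now let $\kappa_t$ be an $(\cO_t)$-adapted family of such densities, $C^1$ in $(t,y)$, and suppose that
\[
a_2D\kappa+h\kappa=J+e,\qquad\e\partial_t\kappa=\dv J+k.
\]
We claim that
\begin{equation}\label{entropy}
\E\int_0^TI(\rho_t|\kappa_t)dt\leq C\,\E\int_0^T\big(\e+\e\Gamma^0_t+\langle|e_t|^2,\rho_t\rangle+\|k_t\|_\infty^2\big)dt.
\end{equation}
Indeed, we have
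\begin{equation}\label{flux}
a_2D\rho+h\rho=\rho\,a_2D\log\frac\rho\kappa+\frac\rho\kappa(J+e).
\end{equation}
Apply It\^o's formula to $\int\rho\log(\rho/\kappa)$ and integrate by parts. The two terms containing $J$ cancel. Since $\int k=0$, the drift equals
\[
-\frac1\e\int\Big(\Big|\sigma_2^\top D\log\frac\rho\kappa\Big|^2\rho+\frac\rho\kappa\,e\cdot D\log\frac\rho\kappa+(\rho-\kappa)\frac k\kappa\Big)dy+\frac12\big\langle|g-\langle g,\rho\rangle|^2,\rho\big\rangle.
\]
By \eqref{hell} and Young's inequality, the first term is at most $\e^{-1}(-c_0I(\rho|\kappa)+C\langle|e|^2,\rho\rangle+C\|k\|_\infty^2)$. The relative entropy is nonnegative, and bounded at $t=0$. Localization, monotone convergence and \eqref{var} give \eqref{entropy}.

\medskip\noindent\textit{Step 3.} (averaged correctors)\\
Let $P_t=\E[p_1\mid\cO_t]$ and $S_t=(X^1_t,P_t,\mu_{\bm X_t})$. The process $S$ is continuous and $(\cO_t)$-adapted. By \eqref{peq}, $p_1$ is a bounded martingale plus the integral of a bounded process. The same then holds for $P$ in the filtration $(\cO_t)$. For a bounded martingale $M$,
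\[
\int_0^T\E|M_t-M_{t-\tau}|^2dt=\int_0^T\big(\E|M_t|^2-\E|M_{t-\tau}|^2\big)dt\leq C\tau.
\]
The $X^j$ have bounded drifts. Hence $\Delta_\tau(t)=\dd(S_t,S_{t-\tau})$ satisfies
\begin{equation}\label{incr}
\nn{\Delta_\tau}\leq C\sqrt\tau,\qquad0\leq\tau\leq2.
\end{equation}
Define
\[
v^\tau_t=\frac1\tau\int_0^\tau v[S_{t-u}]du,\qquad\varpi^\tau_t=\frac1\tau\int_0^\tau\varpi[S_{t-u}]du,\qquad\delta_t=\e+\Delta_\e(t)+\frac1\e\int_0^\e\Delta_\tau(t)d\tau.
\]
Then $\nn\delta\leq C\sqrt\e$. Averaging \eqref{cell} and using \eqref{celllip}, we find
\begin{equation}\label{approx}
\begin{gathered}
\e|\partial_tv^\e_t|+|Dv^\e_t-Dv[S_t]|\leq C\delta_t,\\
\tr(a_2D^2v^\e_t)=H(S_t;y,Dv^\e_t)-\overline H_t+O(\delta_t),
\end{gathered}
\end{equation}
where $\overline H_t=\e^{-1}\int_0^\e\overline H(S_{t-u})du$ does not depend on $y$.

\medskip\noindent\textit{Step 4.} (the energy estimate)\\
Let $r_t(y)=w(t,Z_t,y)-v^\e_t(y)$ and $R_t=r_t(Y'_t)-r_t(Y_t)$. Since $|Dr_t|\leq C$, also $|R_t|\leq C$. Put
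\[
\Gamma_t=\Gamma^0_t+\e^{-1}\big(|Dr_t(Y_t)|^2+|Dr_t(Y'_t)|^2\big),\qquad\mathsf E=\E\int_0^T\Gamma_tdt<\infty,
\]
and $\varsigma_t=|p_1-P_t|+|p'_1-P_t|$. Conditional independence gives $\E|p_1-P_t|^2\leq\E|p_1-p_1'|^2$, and so
\begin{equation}\label{sig}
\nn\varsigma\leq3\e\sqrt{\mathsf E}.
\end{equation}
We now show that $\mathsf E\leq C$.

By \eqref{HJN} and \eqref{approx}, $\e$ times the drift of $r_t(Y'_t)$ equals
\begin{multline*}
\sum_{j\geq2}\big(H'_j-D_pH_j\cdot p'_j-D_qH_j\cdot q'_j\big)-D_pH_1\cdot p'_1+\overline H_t+O(\delta_t)\\
+\big[H_1'-H(S_t;Y'_t,Dv^\e_t(Y'_t))-h_t(Y'_t)\cdot Dr_t(Y'_t)\big].
\end{multline*}
For $r_t(Y_t)$ the same formula holds with all primes removed. Consider the bracket. By \eqref{local}, we may replace its second term by $H_1(\bm X_t,Y'_t,p'_1,Dv^\e_t(Y'_t))$, with an error $O(\e+\varsigma_t)$. Since $q'_1=Dv^\e_t(Y'_t)+Dr_t(Y'_t)$, what remains is a Taylor remainder in $q$, of size $O(|Dr_t(Y'_t)|^2)$.

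Now subtract the two drifts. The term $\overline H_t$ cancels, and $D_pH_1\cdot(p_1'-p_1)=O(\varsigma_t)$. Each $j\geq2$ contributes a Taylor remainder $O(|p'_j-p_j|^2+|q'_j-q_j|^2)$. Thus
\[
|\text{drift of }R_t|\leq C\Gamma_t+C\e^{-1}(\delta_t+\varsigma_t).
\]
On the other hand, the independent noises $B^{1,j}$, $B^{2,j}$ $(j\geq2)$, $B^{2,1}$ and $B'$ enter $R$ with the integrands
\[
\tfrac{\sqrt2}\e\sigma_1^\top(p_j'-p_j),\quad\sqrt{\tfrac2\e}\sigma_2^\top(q'_j-q_j),\quad-\sqrt{\tfrac2\e}\sigma_2^\top Dr_t(Y_t),\quad\sqrt{\tfrac2\e}\sigma_2^\top Dr_t(Y'_t).
\]
The noise $B^0$ only increases the quadratic variation. Hence $d\langle R\rangle_t\geq c_0\Gamma_tdt$. Apply It\^o's formula to $\cosh(\lambda R_t)$, with a constant $\lambda$ so large that the second order term absorbs $C\Gamma_t$. Since $R$ is bounded, this and \eqref{sig} give
\begin{equation}\label{energy}
\mathsf E\leq C+\frac C\e\E\int_0^T|R_t|(\delta_t+\varsigma_t)dt\leq C\big(1+\e^{-1/2}\nn R+\sqrt{\mathsf E}\big).
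\end{equation}

To bound $R$, let $\tilde r=r-\langle r,\nu\rangle$, which is bounded. Use $\rho\leq2\nu+2(\sqrt\rho-\sqrt\nu)^2$, Poincar\'e's inequality for $\nu$, and \eqref{hell}. They give
\[
\E[R_t^2\mid\cO_t]\leq2\langle\tilde r_t^2,\rho_t+\nu_t\rangle\leq C\langle|Dr_t|^2,\nu_t\rangle+CI(\rho_t|\nu_t).
\]
Estimate \eqref{entropy} applies to $\kappa=\nu$ with $e=0$ and $k=0$. It yields $\nn R^2\leq C\e(1+\mathsf E)$. Now \eqref{energy} reads $\mathsf E\leq C(1+\sqrt{\mathsf E})$, so $\mathsf E\leq C$. Since $\nu\geq C^{-1}$, we have proved
\begin{equation}\label{closed}
\E\int_0^T\Gamma^0_tdt\leq C,\qquad\E\int_0^T\langle|Dr_t|^2,1+\rho_t\rangle dt\leq C\e,\qquad\nn\varsigma\leq C\e.
\end{equation}

\medskip\noindent\textit{Step 5.} (reduction of $\mathcal J_1$ to the correctors)\\
Put $\Omega_\tau(t)=\|h[S_t]-h[S_{t-\tau}]\|_\infty$ and
\[
\Lambda=1+\e^{-1/2}\sup_{\tau\leq\e}\nn{\Omega_\tau},\qquad\mathsf A_\tau=\E\int_0^T\langle\partial_tv^\tau_t,\varpi^\tau_t\rangle dt.
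\]
We claim that
\begin{equation}\label{reduction}
|\mathcal J_1+\mathsf A_\e|\leq C\Lambda.
\end{equation}
Apply \eqref{entropy} with $\kappa=\varpi^\e$, $k_t=\varpi[S_t]-\varpi[S_{t-\e}]$ and
\[
J_t=\frac1\e\int_{t-\e}^t\big(a_2D\varpi[S_u]+h[S_u]\varpi[S_u]\big)du,\qquad e_t=\frac1\e\int_{t-\e}^t(h_t-h[S_u])\varpi[S_u]du.
\]
The field $J$ is bounded and divergence free. By \eqref{local} and \eqref{approx},
\[
|h_t-h[S_t]|(Y_t)\leq C\big(\sqrt\e+\varsigma_t+|Dr_t(Y_t)|+\delta_t\big).
\]
Together with \eqref{closed} and \eqref{celllip}, this bounds the terms of \eqref{entropy} containing $e$ and $k$ by $C\Lambda^2\e$. Therefore
\begin{equation}\label{fisher}
\E\int_0^T\big(\langle|e_t|^2,\rho_t\rangle+I(\rho_t|\varpi^\e_t)\big)dt\leq C\Lambda^2\e.
\end{equation}

We split $w=r+v^\e$ in $\mathcal J_1$ and condition on $\cO_t$. From \eqref{flux} and $\int Dr\cdot J=0$, we get
\[
\langle\mathscr A_1r,\rho\rangle=-\int Dr\cdot\Big(\rho\,a_2D\log\frac\rho{\varpi^\e}+\frac\rho{\varpi^\e}e+(\rho-\varpi^\e)\frac J{\varpi^\e}\Big)dy.
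\]
By Cauchy-Schwarz and \eqref{hell}, its absolute value is at most
\[
C\langle|Dr|^2,1+\rho\rangle^{1/2}\big(I(\rho|\varpi^\e)+\langle|e|^2,\rho\rangle\big)^{1/2}.
\]
So, by \eqref{closed} and \eqref{fisher}, $r$ contributes $O(\Lambda)$ to $\mathcal J_1$. For the other part, It\^o's formula for the bounded process $v^\e_t(Y_t)$ gives
\[
\frac1\e\E\int_0^T\mathscr A_1v^\e_t(Y_t)dt=O(1)-\mathsf A_\e-\E\int_0^T\langle\partial_tv^\e_t,\rho_t-\varpi^\e_t\rangle dt.
\]
Since $\nn{\partial_tv^\e}\leq C\e^{-1/2}$, the last term is $O(\Lambda)$ by \eqref{hell} and \eqref{fisher}. This proves \eqref{reduction}.

\medskip\noindent\textit{Step 6.} (estimates of $\Lambda$ and $\mathsf A_\e$)\\
Assume first (H$_\gamma$). Proposition \ref{cellprop}, \eqref{incr} and Jensen's inequality give $\nn{\Omega_\tau}\leq C\tau^{\gamma/2}$. Hence $\Lambda\leq C\e^{(\gamma-1)/2}$. For $\tau\leq1$ we also get
\[
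\tau\nn{\partial_tv^\tau}+\nn{v^\tau-v^{2\tau}}\leq C\tau^{1/2},\qquad\tau\nn{\partial_t\varpi^{2\tau}}+\nn{\varpi^\tau-\varpi^{2\tau}}\leq C\tau^{\gamma/2}.
\]
We compare dyadic scales, as in the construction of the Young integral. An integration by parts in time, whose boundary terms are bounded, gives
\[
\mathsf A_\tau-\mathsf A_{2\tau}=O(1)+\E\int_0^T\big(\langle\partial_tv^\tau,\varpi^\tau-\varpi^{2\tau}\rangle-\langle v^\tau-v^{2\tau},\partial_t\varpi^{2\tau}\rangle\big)dt=O(\tau^{(\gamma-1)/2}).
\]
Moreover $|\mathsf A_\tau|\leq C$ for $\tau\in[1,2]$. Summing over $\tau=2^n\e\leq1$, we obtain $|\mathsf A_\e|\leq C\mathsf K(\e)$.

Assume now (T). Let $\tilde\mu_t$ be the empirical measure of the $X^j_t-\sqrt2\sigma_0B^0_t$, and let $\xi_t=(X^1_t,P_t,\sqrt2B^0_t)$, with $X^1$ lifted to $\R^d$. Then $S_t$ corresponds to $(\xi_t,\tilde\mu_t)$ as in Proposition \ref{cellprop}. Step 3 and Lemma \ref{speed}, with $\tau_0=\e'$, show that for $N\geq N_0(\e')$ and $\tau\leq\e$,
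\[
\E\int_0^T\big(|\xi_t-\xi_{t-\tau}|^2+\dd_1(\tilde\mu_t,\tilde\mu_{t-\tau})\big)dt\leq C\e,\qquad\big|\E[\xi_t-\xi_{t-\e}\mid\cO_{t-\e}]\big|\leq C\e.
\]
By \eqref{hT}, $\Lambda\leq C$. Consequently, replacing $\varpi^\e_t$ by $\varpi[S_{t-\e}]$ changes $\mathsf A_\e$ by $O(1)$. Since $\e\partial_tv^\e_t=v[S_t]-v[S_{t-\e}]$, estimate \eqref{vT} then gives
\[
\mathsf A_\e=O(1)+\frac1\e\E\int_0^T\big\langle\dot v[\xi_{t-\e},\tilde\mu_{t-\e}],\varpi[S_{t-\e}]\big\rangle\cdot(\xi_t-\xi_{t-\e})dt.
\]
Conditioning on $\cO_{t-\e}$ shows that $\mathsf A_\e=O(1)$. In all cases, \eqref{reduction} yields $|\mathcal J_1|\leq C\mathsf K(\e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Since $|D_{y_j}V^{\e,N}|\leq C\e/N$, the oscillation of $V^{\e,N}$ in $\by$ is at most $C\e$. For $0<\e'<\e$ and $N\geq N_0(\e')$, Proposition \ref{key} therefore gives
\[
\|V^{\e,N}-V^{\e',N}\|_\infty\leq C\e+C\int_0^\e\mathsf K(u)du\leq C\e\,\mathsf K(\e).
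\]
Let $N\to\infty$ using Proposition \ref{particles}, and then $\e'\to0$ using Theorem \ref{quoted}. We obtain $\Err(\e)\leq C\e\mathsf K(\e)$. The assertions about class $\mathcal C^s$ and about $\sigma_0=0$ follow from Remark \ref{interp}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
If $\sigma_0\neq0$, apply Theorems \ref{lower}(i) and \ref{upper}(i) with $s=2+\beta$. If $\sigma_0=0$, the upper bound is Theorem \ref{upper}(ii). For the lower bound take $c=f=0$, $\mathcal G=0$ and $L=\cos2\pi\mathsf y$. With $\lambda_2=4\pi^2(a_2)_{11}$, the solution of \eqref{HJe} is
\[
U^\e(t,m)=\frac\e{\lambda_2}\big(1-e^{-\lambda_2(T-t)/\e}\big)\int\cos2\pi\mathsf y\,dm.
\]
Hence $U=0$ and $\Err(\e)\geq c_0\e$.
\end{proof}

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{IL}]
After the change of variables $y\mapsto\sigma_2^{-1}y$, which modifies $K$, we may assume that $a_2$ is the identity. The function $w$ is then periodic in $y$ with respect to a lattice. Let $D_0$ be the diameter of a cell, and put $\omega(r)=M(1-e^{-Kr})$ with $M=2K'K^{-2}e^{KD_0}$.

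Suppose that $w(t,\zeta,y)-w(t,\zeta,y')-\omega(|y-y'|)$ is positive somewhere. Since $w$ is periodic and $\omega$ is increasing, the maximum is attained, at a point with $t<T$ and $0<r=|y-y'|\leq D_0$. At this point the two gradients in $\zeta$ coincide, and both gradients in $y$ have length $\omega'(r)$. The difference of the time derivatives is nonpositive, and so is the difference of the Hessians in $\zeta$.

Let $n=(y-y')/r$. The second order conditions in the direction $(n,-n)$ and in the directions $(n',n')$, $n'\perp n$, give $\Delta_yw(y)-\Delta_yw(y')\leq4\omega''(r)=-4K\omega'(r)$. Subtracting the differential inequalities at $y$ and $y'$, we obtain
\[
-2K\omega'(r)-2K'\leq-4K\omega'(r).
\]
This contradicts $K\omega'(r)\geq MK^2e^{-KD_0}=2K'$. Hence $|D_yw|\leq\omega'(0)=MK$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{speed}]
Choose a smooth positive probability density $\vartheta$ on $\T^d$ with $\dd_1(\vartheta,\delta_0)\leq\tau_0$. Let $u_t=\vartheta*\tilde\mu_t$, so that $\dd_1(u_t,\tilde\mu_t)\leq\tau_0$ and $u_t\geq\min\vartheta>0$. By It\^o's formula,
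\begin{equation}\label{FP}
du=\dv(a_1Du-ub)dt+dM,
\end{equation}
where $|b|\leq K$, and $M(x)$ is a martingale with $d\langle M(x)\rangle_t\leq C_\vartheta N^{-1}dt$. Put $\mathcal E_t=\int u_t\log u_t\geq0$ and $I_t=\int|Du_t|^2/u_t$. For $N$ large, depending on $\vartheta$, It\^o's formula and Young's inequality give
\[
\frac d{dt}\E\mathcal E_t\leq-c_1\E I_t+C,
\]
with $c_1>0$ and $C$ independent of $\vartheta$.

Choose $n>1$ with $H^1(\T^d)\subset L^{2n}(\T^d)$. Jensen's inequality and Sobolev's inequality for $\sqrt{u_t}$ give
\[
\mathcal E_t\leq\frac1{n-1}\log\int u_t^n\leq C\log(2+I_t)\leq c_1tI_t+C(1+|\log t|).
\]
Multiply the differential inequality by $\sqrt t$ and integrate by parts. We find
\[
c_1\int_0^T\sqrt t\,\E I_tdt\leq C+\frac12\int_0^Tt^{-1/2}\,\E\mathcal E_tdt\leq C+\frac{c_1}2\int_0^T\sqrt t\,\E I_tdt.
\]
Thus $\int_0^T\sqrt t\,\E I_tdt\leq C$, and Cauchy-Schwarz gives $\E\int_0^T\sqrt{I_t}\,dt\leq C$. Testing \eqref{FP} against $1$-Lipschitz functions, we get, for $0\leq t'\leq t$,
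\[
\dd_1(u_t,u_{t'})\leq C\int_{t'}^t(1+\sqrt{I_r})dr+C\|M_t-M_{t'}\|_{L^1(\T^d)}.
\]
Take $t'=(t-\tau)_+$, integrate in $t$ and take expectations. The quantity in the lemma is then at most $C(\tau+\tau_0)+C_\vartheta N^{-1/2}$, which gives the claim for large $N$.
\end{proof}

\end{document}
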